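# Approximation Algorithms for Classification with Tree-Structured Labels: Metric Labeling Without Hierarchical Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric labeling problem, each of $n$ objects must receive one of $k$ labels. One pays for the individual assignments and for the distances between the labels of related objects. Kleinberg and Tardos gave a linear programming relaxation for the case in which the labels form a tree, and rounded it with constant loss when the edge lengths decrease geometrically. Without this separation property, the best published guarantee we know of for trees is $O(\log k)$, the same as for arbitrary metrics.

We show that the loss on trees is doubly logarithmic. We give a randomized polynomial-time algorithm with expected approximation ratio $O((\log\log k)^2)$ for every tree metric, with arbitrary nonnegative assignment costs and an arbitrary weighted graph of relationships. We also construct trees on which the relaxation has integrality gap $\Omega(\log\log k)$. Under the Unique Games Conjecture, the best ratio achievable on tree metrics therefore lies between these two bounds.

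Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Approximation algorithms, integrality gaps, metric labeling, tree metrics

## 1. *Introduction*

1.1. CLASSIFICATION WITH TREE-STRUCTURED LABELS. The classes in a classification problem are often arranged in a tree. Documents are filed in a hierarchy of topics, organisms are placed in a phylogeny, and the colors of an image can be organized by a spanning tree of its palette. When related objects ought to receive similar classes, distance in the tree is the natural measure of disagreement.

The two simplest trees are well understood. On a *line* the best classification is found by a minimum cut computation, and on a *star* it can be approximated within a factor of 2. But these results rest on different principles. On a line, one random threshold determines the labels of all objects. On a star, the labels compete for the objects in independent random trials. A general tree mixes long paths and branching at every distance scale, and our subject is the cost of reconciling the two principles.

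1.2. THE TREE LABELING PROBLEM. An instance of *metric labeling* [Kleinberg and Tardos 2002] consists of a graph $G=(P,E)$ on $n$ objects, weights $w_e\ge0$, a set $L$ of $k$ labels with a metric $d$, and costs $c(p,a)\ge 0$. The goal is a labeling $f:P\to L$ minimizing
$$\sum_{p\in P}c(p,f(p))+\sum_{e=(p,q)\in E}w_e\,d(f(p),f(q)).$$
The first sum is the *assignment cost* and the second is the *separation cost*. In the *tree labeling problem*, the labels are vertices of a tree with positive edge lengths, and $d$ is the path metric. The graph $G$, the weights and the costs remain arbitrary.

1.3. RELATED PROBLEMS. Kleinberg and Tardos [2002] obtained the ratio $2+4/(r-2)$ on $r$-hierarchically well-separated trees, whose edge lengths fall by a factor $r>2$ at each level. They handled other metrics by probabilistic embedding into such trees [Bartal 1996]. With the embedding of Fakcharoenphol et al. [2004], this gives $O(\log k)$. The same route gives nothing better for general trees, since even a path requires distortion $\Omega(\log k)$.

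Chekuri et al. [2004] introduced the *earthmover relaxation* for arbitrary metrics. It coincides with the relaxation of Kleinberg and Tardos on trees, and it is exact on a line. Its gap on general metrics is $\Omega(\log k)$ [Karloff et al. 2006], and Manokaran et al. [2008] showed how to convert its gaps into Unique Games hardness.

Trees are easier when the assignment costs are restricted. The problem can be solved exactly if these costs are themselves distances in the tree [Felzenszwalb et al. 2010]. For 0-extension, where each object is either fixed or free, Archer et al. [2004] obtained a constant ratio on all planar label metrics. For unrestricted costs on trees, we know of no published lower bound beyond the factor 2 that comes from stars.

1.4. THE PRESENT WORK: SUMMARY OF RESULTS. Our main result is a randomized $O((\log\log k)^2)$-approximation algorithm for tree labeling (Theorem 4.3 and Corollary 4.4). It rounds the original relaxation of Kleinberg and Tardos. Almost all of the loss falls on the separation cost: the expected assignment cost is at most $1+1/\log k$ times its fractional value.

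Our second result is that the relaxation has gap $\Omega(\log\log k)$ on some $k$-vertex trees (Theorem 5.3). Under the Unique Games Conjecture, this is a lower bound for every polynomial-time algorithm. The two bounds differ by a factor of $\log\log k$, and we do not determine where between them the truth lies.

1.5. THE PRESENT WORK: LINES, STARS, AND INEXACT MARGINALS. We first treat a *caterpillar*, a line with legs of arbitrary lengths. We draw a fractional assignment as a tiling of the unit square, and round it by reading the tile under a random point. The horizontal coordinate acts as the threshold on the line. The vertical coordinate decides whether to leave the line for a leg.

The tiling is arranged so that, whenever a distance scale makes some part of the line expensive, the tiles for that part become correspondingly shorter. We choose the random point outside a thin strip at the bottom of the square. This increases each label's probability only slightly, and it hides every tile whose accumulated expense is large. We then decompose a general tree into nested caterpillars, so that each edge risks being cut at only $O(\log\log k)$ scales.

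The lower bound comes from the fact that two masses can trade places at a three-way junction without coming close to each other. We build a tree in which a typical small movement takes part in such exchanges at many scales at once. A product construction then removes the benefit of inexact probabilities.

## 2. *Connections to Coupling Problems*

Logarithms are to base 2 unless written $\ln$, and $k\ge4$. We take $L$ to be the whole vertex set of a rooted tree $T$. This loses nothing: vertices that are not labels can be suppressed until at most $2k$ vertices remain, and their variables below can be fixed to zero.

2.1. THE RELAXATION. For a nonroot vertex $v$, let $T_v$ be its subtree and let $\ell_v$ be the length of the edge above it. For probability distributions $x,y$ on $L$, put
$$\|x-y\|=\sum_v\ell_v\,|x(T_v)-y(T_v)|.$$
The relaxation of Kleinberg and Tardos chooses a distribution $x_p$ for each object:
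$$\text{(TLP)}\qquad\text{Min}\quad\sum_{p,a}c(p,a)\,x_{pa}+\sum_{e=(p,q)\in E}w_e\|x_p-x_q\|.$$

One can turn $x$ into $y$ by moving mass $|x(T_v)-y(T_v)|$ across the edge above each $v$. All masses stay nonnegative if the upward moves are made first, from the leaves up, and the downward moves follow from the root down. By the triangle inequality, it will therefore suffice to analyze a move across a single edge.

2.2. ROUNDINGS. A *rounding* of a family $\mathcal S$ of distributions is a random map $F:\mathcal S\to L$. It is an *$(\alpha,\beta)$-rounding* if, for all $x,y\in\mathcal S$ and $a\in L$,
$$\mathrm E[d(F(x),F(y))]\le\alpha\|x-y\|\qquad\text{and}\qquad\Pr[F(x)=a]\le\beta x_a .$$
Applying such a rounding to a solution of (TLP) multiplies the separation cost by at most $\alpha$ and the assignment cost by at most $\beta$, in expectation. The case $\beta=1$ has been studied as similarity-preserving hashing [Charikar 2002] and as pairwise optimal coupling [Li and Anantharam 2019]. The converse is a standard consequence of duality.

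LEMMA 2.1. *If a finite family $\mathcal S$ has no $(\alpha,\alpha)$-rounding, then some instance on $T$ has optimum greater than $\alpha$ times the value of (TLP).*

PROOF. The defining inequalities are finitely many linear constraints on a probability distribution over maps $f:\mathcal S\to L$. If they are infeasible, Farkas' lemma gives multipliers $c(x,a),w_{xy}\ge0$ such that every $f$ satisfies
$$\sum_xc(x,f(x))+\sum_{x,y}w_{xy}\,d(f(x),f(y))>\alpha\Big(\sum_{x,a}c(x,a)x_a+\sum_{x,y}w_{xy}\|x-y\|\Big).$$
Take $\mathcal S$ as the set of objects. □

We use the rounding for the uniform metric as a subroutine [Kleinberg and Tardos 2002, Lemmas 3.1 and 3.2]. On any finite set, it chooses an element for all distributions simultaneously, with exact marginals. The choices for $x$ and $y$ differ with probability at most $\|x-y\|_1$. Applied to a nonnegative vector after normalization, we call it a *selector*; on the zero vector it returns a fixed element. For $\omega\neq0$, a selector satisfies
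$$\Pr[\text{the choices for }\omega\text{ and }\omega'\text{ differ}]\le\frac{2\|\omega-\omega'\|_1}{\|\omega\|_1}.\tag{1}$$

## 3. *The Caterpillar Labeling Problem*

A *caterpillar* consists of a *spine* $[0,R)$ and at most $k$ *legs*, each of positive length at most $R$. A leg joins its *tip* to its *foot* on the spine. A spine point is its own foot. We consider finitely supported distributions on tips and spine points. Put
$$\gamma=3+\lceil\log\log k\rceil .$$

THEOREM 3.1. *For every $0<\eta\le1/8$, there is a rounding $F$, computable in randomized polynomial time, with $\Pr[F(x)=a]\le x_a/(1-\eta)$ and the following property. If $y$ is obtained from $x$ by moving mass $\varepsilon$ from $a$ to $b$, then $\mathrm E[d(F(x),F(y))]$ is*

(i) *$O(\varepsilon R)$ in all cases;*

(ii) *$O(\varepsilon\gamma s)$ if $a$ and $b$ have the same foot and lie within distance $s$ of it;*

(iii) *$O(\varepsilon\gamma\log(1/\eta)\,|a-b|)$ if $a$ and $b$ lie on the spine.*

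3.1. LAYOUTS. Consider a finite family of half-open subintervals of $[0,R)$, called *windows*, that includes $[0,R)$. We require that any two windows be nested or disjoint. We also require that the lengths along any chain $V\supsetneq W_1\supsetneq W_2\supsetneq\cdots$ sum to $O(|V|)$.

A *site* is a window or one of finitely many spine points. The *children* of a window are the maximal sites properly contained in it, ordered from left to right. For distinct sites let $D(z,z')$ be the diameter of $z\cup z'$, and let $D(z,z)=0$. This is a metric.

Give each site $z$ a mass $m(z)\ge0$. Let $M(z)$ be the total mass of the sites contained in $z$, including $z$ itself. For a window $V$, put
$$B(V)=M(V)-m(V),\qquad\sigma(V)=m(V)/M(V),$$
with $\sigma(V)=0$ if $M(V)=0$. We define a map $g_z$ from the unit square to the sites, recursively.

—If $z$ is a point, or a window with $B(z)=0$, then $g_z$ is constantly $z$.

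—For any other window $V$, the top strip of height $\sigma(V)$ is mapped to $V$. The rest is divided into columns, one for each child $z$ in order, of width $M(z)/B(V)$. The column of $z$ is filled with a rescaled copy of $g_z$.

When the total mass is 1, we call $g=g_{[0,R)}$ the *layout*. It maps a region of area $m(z)$ to $z$. If $M(z)>0$, the copy of $g_z$ occupies a rectangle of area $M(z)$ that rests on the bottom of the square and has height
$$H(z)=\prod_{V\supsetneq z}(1-\sigma(V)).$$
Inserting or deleting sites of mass zero does not change the layout.

We call a window $V$ *visible* if $M(V)>0$ and $H(V)>\eta$. The *cost* of changing a layout $g$ into $g'$ is the integral of $D(g,g')$ over $[0,1]\times[\eta,1]$.

LEMMA 3.2. *Moving mass $\varepsilon$ between two sites contained in a window $V$ changes the layout only inside the rectangle of $V$. The cost is $O(\varepsilon|V|)$, and it is zero if $V$ is not visible.*

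PROOF. The move preserves $M(z)$ for every site $z$ that is not properly contained in $V$. This gives the first and last assertions. For the cost, we prove the following claim: if $m'$ is obtained from $m$ by adding $\varepsilon$ at a site $z_0\subseteq V$, then
$$M'(V)\int_{[0,1]^2}D(g_V,g'_V)\le O(\varepsilon)\sum_{W:\ z_0\subseteq W\subseteq V}|W|,\tag{2}$$
where the sum is over windows. The right side is $O(\varepsilon|V|)$. The masses before and after the move are both obtained by such an addition to the same $m$, so two applications of (2) prove the lemma.

We use induction. If $B(V)=0$, the maps differ on an area of at most $\varepsilon/M'(V)$, and (2) is immediate. Otherwise we turn $g'_V$ into $g_V$ in three steps.

First, if $z_0$ lies in a child $z$, replace $g'_z$ by $g_z$ in the column of $z$. This column has area $M'(z)/M'(V)$, so the induction hypothesis accounts for the change. If $z$ is a point, nothing changes.

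Second, move the column boundaries to their positions in $g_V$. Each moves by at most $\varepsilon/B'(V)$, and hence so does each discontinuity along a horizontal line. The sites met by that line are disjoint and occur in left-to-right order, so their consecutive $D$-distances sum to at most $2|V|$. The columns have height $B'(V)/M'(V)$. This step therefore contributes at most $2\varepsilon|V|/M'(V)$ to the integral.

Third, change the height of the top strip from $\sigma'(V)$ to $\sigma(V)$, rescaling what lies below. Each discontinuity along a vertical line moves by at most $\varepsilon/M'(V)$. The sites met by that line form a chain, so their consecutive distances sum to $O(|V|)$. This step contributes $O(\varepsilon|V|/M'(V))$. □

A short move along the spine can be much cheaper than this lemma suggests. Say that a window *separates* two points if it contains exactly one of them.

LEMMA 3.3. *Let $v<v'$ be points of positive mass, with no site contained in $(v,v')$. For all sufficiently small $\varepsilon$, moving mass $\varepsilon$ from $v$ to $v'$ costs*
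$$O(\varepsilon)\Big(v'-v+\sum_W\sigma(W)|W|\Big),$$
*where the sum is over the visible windows separating $v$ and $v'$.*

PROOF. In the smallest window containing both points, their columns are adjacent. They share a vertical wall, of some height $H_0>0$. The rectangles of $v$ and of the separating windows containing $v$ have their right sides on this wall. The corresponding rectangles for $v'$ have their left sides on it.

Shift the wall left by $\varepsilon/H_0$, keeping all other vertical boundaries and all heights fixed. For small $\varepsilon$, the result is again a layout, whose masses are the new areas. A total of $\varepsilon$ has crossed the wall. Each separating window $W$ on the left has lost mass
$$\varepsilon_W=\frac{\varepsilon}{H_0}H(W)\sigma(W)\le\varepsilon\sigma(W),$$
and each separating window on the right has gained the amount given by the same formula.

At any height, the sites $z,z'$ on the two sides of the wall satisfy $D(z,z')\le v'-v+|z|+|z'|$, where points have length zero. The shift thus costs at most $\varepsilon(v'-v)+\sum_W\varepsilon_W|W|$, summed over the visible separating windows.

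To reach the desired masses, move $\varepsilon_W$ from $v$ to each separating window $W$ on the left, and from each separating window on the right to $v'$. Treat smaller windows first, so that $W$ still has height $H(W)$ when its turn comes. By Lemma 3.2, this correction costs $O(\varepsilon_W|W|)$ if $W$ is visible and nothing otherwise. □

3.2. THE ROUNDING PROCEDURE. The mass of a tip will be placed on a nearby window of suitable length. The choice of window needs care. Lemma 3.3 charges for windows that *end* near $v$, whereas $H(v)$ is reduced by windows that *contain* $v$. We choose windows so that the first effect is controlled by the second.

Put $\Gamma=8\gamma$ and $r_j=R\,\Gamma^{-j}$. A tip has *level* $j$ if the length of its leg lies in $(r_{j+1},r_j]$. Spine points have level $\infty$. Let $J$ be the largest level of a tip, or $0$ if there are no tips.

We first construct random *cells*, independently of the distribution to be rounded. The only cell of level 0 is $[0,R)$, and each cell of level $j$ will have length in $[r_j,6r_j]$.

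Divide a cell $I$ of level $j\le J$ into $\lfloor|I|/r_{j+1}\rfloor\ge\Gamma$ equal slots. Each slot has length in $[r_{j+1},2r_{j+1}]$. In each even-numbered slot that is not the last slot, independently choose a *cut*. It is uniform among the points of the slot at distance at least $r_{j+1}/(4k)$ from the foot of every leg. The excluded points have measure at most $r_{j+1}/2$, so the density of a cut is at most $2/r_{j+1}$.

The cuts divide $I$ into cells of level $j+1$. Each is between one and three slots long, so the length invariant holds. For $1\le i\le\gamma$, let $V_i(I)$ extend from the $i$th cut from the left to the $i$th cut from the right. Then $V_1(I)\supset\cdots\supset V_\gamma(I)$. Each of these intervals is a union of cells of level $j+1$ and has length at least $r_j/3$.

Now let $x$ be a distribution. The *tips of* a cell $I$ of level $j$ are the tips of level $j$ with foot in $I$. Let $A(I)$ be their total mass. Let $B_i(I)$ be the total mass of the labels of level greater than $j$ with foot in $V_i(I)$. Define
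$$\omega_i(I)=2^i\big(A(I)+B_i(I)\big),\qquad Z(I)=\sum_{i=1}^{\gamma}\omega_i(I)\ \ge\ 2^\gamma A(I).$$
The rounding uses two independent selectors for each cell of level at most $J$, and one uniformly random point of $[0,1]\times[\eta,1]$. These are shared by all distributions.

(1) In each such cell $I$, select a window $V_i(I)$ with weights $\omega_i(I)$, and give it mass $A(I)$. Spine points keep their masses. The cells themselves are included as windows of mass zero.

(2) Read the resulting layout at the random point.

(3) If the result is a spine point, return it. If it is the selected window of $I$, select a tip of $I$ with weights given by $x$, and return that tip.

The windows satisfy the chain condition of Section 3.1, even if we include two selected windows per cell. The probability of returning $a$ is at most $x_a/(1-\eta)$. Only cells containing the foot of a leg have to be generated, so the running time is polynomial in the input size.

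3.3. THE ANALYSIS. We compare $F(x)$ with $F(y)$ in three stages.

—Stage A replaces the windows selected for $x$ by those selected for $y$, keeping the masses of $x$. It treats one cell at a time, starting at the deepest level.

—Stage B changes the masses to those of $y$.

—Stage C changes the selected tips.

A tip of $I$ is within distance $O(|V_i(I)|)$ of every point of $V_i(I)$. In Stages A and B, the expected displacement of the output is therefore at most a constant times the cost of changing the layout.

When Stage A treats $I$, the visibility of $I$ is determined by the selections for $x$ in the cells above it. Given the cuts, it is independent of the selector of $I$. Replacing the window moves mass $A(I)$ inside $I$. Hence, for fixed cuts, (1) and Lemma 3.2 bound the expected cost of this replacement by
$$O\Big(|I|\,\frac{A(I)}{Z(I)}\,\|\omega(I)-\omega'(I)\|_1\Big)\Pr[I\text{ is visible}].\tag{3}$$
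Unprimed quantities refer to $x$ and primed quantities to $y$. If $A(I)=0$, the cost is zero.

PROOF OF THEOREM 3.1(i) AND (ii). Fix the cuts. Suppose that $a$ and $b$ have level at least $j$ and have their feet in one cell $I^*$ of level $j$. We show that the expected displacement is $O(\varepsilon r_j)$.

The weights change only in $I^*$ and in its descendant cells containing one of the two feet. There are at most two such cells per level. In each of them $\|\omega-\omega'\|_1=O(2^\gamma\varepsilon)$, so (3) is $O(\varepsilon|I|)$. Summing over levels, Stage A costs $O(\varepsilon r_j)$. Lemma 3.2, applied to $I^*$, gives the same bound for Stage B.

Stage C affects at most two cells $I$. The window of such a cell is read with probability at most $2A'(I)$. If $A'(I)>0$, its tip changes with probability $O(\varepsilon/A'(I))$, by (1), and then moves a distance $O(r_j)$.

Taking $j=0$ proves (i). For (ii), assume $a\ne b$ and let $j$ be the smaller of their levels. Then $r_j\le\Gamma s$. □

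PROOF OF THEOREM 3.1(iii). We may assume $a<b$. By moving the mass through intermediate spine points, it suffices to treat points $v<v'$ with no mass on the spine between them and
$$\lambda:=v'-v\le r_{J+1}/(8k).$$
By (i), the expected displacement is a Lipschitz function of the amount moved. In the interior of the move, both points have positive mass. It is therefore enough to show, for every $x$ that is positive at $v$ and $v'$, that
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-1}\mathrm E[d(F(x),F(y))]=O(\gamma\lambda\log(1/\eta)).\tag{4}$$

Put $\theta_i(I)=2^iA(I)/Z(I)$, or zero if $A(I)=0$. This is the probability of selecting $V_i(I)$, multiplied by the value of $\sigma$ that the window then has.

Fix the cuts. The weight $\omega_i(I)$ changes by $2^i\varepsilon$ if $V_i(I)$ separates $v$ and $v'$, and is otherwise unchanged. We bound Stage A by (3).

The probability that any window of positive mass is replaced is $O(\varepsilon)$, with a constant depending on $x$ and the cuts. On that event Stage B costs $O(\varepsilon R)$, which contributes nothing to the limit. Otherwise Lemma 3.3 applies to the layout of $x$, because every window is longer than $\lambda$. Stage C changes nothing.

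Thus, for fixed cuts, the upper limit in (4) is at most a constant times
$$\lambda+\sum_I|I|\,\Pr[I\text{ is visible}]\sum_{i:\ V_i(I)\text{ separates }v,v'}\theta_i(I).\tag{5}$$
Since (i) holds for every choice of cuts, Fatou's lemma allows us to average this bound over the cuts. We estimate the terms with $v\in V_i(I)$ and $v'\notin V_i(I)$. The other terms are symmetric.

Let $I_j$ be the cell of level $j$ containing $v$. Let $\tau_j$ be the value of $\sigma$ for its selected window if that window contains $v$, and zero otherwise. Then $H(I_j)=\prod_{t<j}(1-\tau_t)$. Visibility of $I_j$ implies $\sum_{t<j}\tau_t<\ln(1/\eta)$, so in every outcome
$$\sum_{j:\ I_j\text{ visible}}\tau_j\le1+\ln(1/\eta).\tag{6}$$

Condition on the cuts and selections in $I_0,\dots,I_{j-1}$. They determine $I_j$ and its visibility. Omitting $I_j$ from the notation, we have
$$\mathrm E[\tau_j]=\mathrm E\Big[\sum_{i:\ v\in V_i}\theta_i\Big].$$

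*The terms with $i\ge2$.* Condition further on all cuts of $I_j$ except the two ends of $V_i$. This fixes $V_{i-1}$ and $Z^-=Z-\omega_i$. Since $\omega_i\le2\omega_{i-1}\le2Z^-$, we have $Z^-\le Z\le3Z^-$. Thus every possible value of $\theta_i$ is at most six times every possible value of $\theta_{i-1}$.

The event that $v\in V_i$ and $v'\notin V_i$ requires $v\in V_{i-1}$. It also requires an end of $V_i$ to fall in $[v,v']$, which has probability at most $4\lambda/r_{j+1}$. Consequently,
$$\mathrm E\big[\theta_i\,\mathbf 1(v\in V_i,\ v'\notin V_i)\big]\le\frac{24\lambda}{r_{j+1}}\ \mathrm E\big[\theta_{i-1}\,\mathbf 1(v\in V_{i-1})\big].$$
Multiply by $|I_j|\le6\Gamma r_{j+1}$ and sum over $i\ge2$. The result is $O(\gamma\lambda)\,\mathrm E[\tau_j]$. By (6), these terms contribute $O(\gamma\lambda\log(1/\eta))$ to the expectation of (5).

*The terms with $i=1$.* Here $\theta_1\le2^{1-\gamma}$, so each level contributes $O(\gamma\lambda2^{-\gamma})$. If there are no legs, all these terms vanish. Otherwise let $\Delta$ be the distance from $v$ to the nearest foot of a leg.

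A nonzero contribution at level $j$ requires $A(I_j)>0$, and hence $\Delta\le6r_j$. It also requires an allowed position for a cut in $[v,v']$, and hence $\Delta\ge r_{j+1}/(4k)-\lambda\ge r_{j+1}/(8k)$. Only $O(\log k)$ levels satisfy both inequalities. Since $2^\gamma\ge\log k$, their total contribution is $O(\gamma\lambda)$. This proves (4). □

## 4. *The Tree Labeling Problem*

We now decompose an arbitrary tree. Call the edge from a vertex to its largest child subtree *heavy*, breaking ties arbitrarily, and call the other edges *light* [Sleator and Tarjan 1983]. A downward path contains at most $K=\lceil\log k\rceil$ light edges.

It follows that heavy-path segments much shorter than a $1/K$ fraction of a distance can be ignored at that distance. This observation underlies the doubly logarithmic Euclidean embeddings of trees by Linial et al. [1998] and Matoušek [1999]. We use it to decide which edges may be cut.

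A *piece* is a connected subtree $C$, initially all of $T$. Its *radius* $\rho(C)$ is the largest distance from its top vertex to another of its vertices. Its *spine* is the maximal path of heavy edges in $C$ descending from the top. Let $h_C(v)$ be the distance from $v\in C$ to the spine.

For $v$ off the spine, let $t(v)$ be the distance from $v$ to the upper end of the lowest light edge above $v$. This number does not depend on $C$, and $t(v)\le h_C(v)$. Call the edge above $v$ *active in $C$* if $t(v)\ge h_C(v)/(4K)$. We split $C$ as follows.

(i) Set $\varphi=0$ on the spine. Going downward, increase $\varphi$ by $2\ell_v/h_C(v)$ across the edge above $v$ if it is active, and leave $\varphi$ unchanged otherwise.

(ii) Choose $U$ uniformly in $[0,1)$. Delete each edge whose ends have different values of $\lfloor\varphi+U\rfloor$.

An edge leaving the spine is active and has increment 2, so it is always deleted. The components other than the spine are the *children* of $C$, and we split them recursively. Each generation passes a light edge, so there are at most $K+1$ generations.

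Every edge is eventually deleted or placed on a spine. Put $s_v=h_C(v)$ if the edge above $v$ is deleted while splitting $C$, and $s_v=0$ if it is never deleted.

LEMMA 4.1. *If $C'$ is a child of $C$ with top vertex $u$, then $h_C(v)<4h_C(u)$ for all $v\in C'$, and $\rho(C')\le\frac34\rho(C)$. Moreover, $\mathrm E[s_v]=O(\ell_v\log K)$ for every nonroot vertex $v$.*

PROOF. The path from the spine to $v\in C'$ consists of at most $K$ runs, each a light edge followed by heavy edges. In each run, the edges up to and including the last inactive one have total length less than $h_C(v)/(4K)$. So the inactive edges on the path have total length at most $h_C(v)/4$. No edge between $u$ and $v$ is deleted, and therefore
$$1>\varphi(v)-\varphi(u)\ge\frac{2}{h_C(v)}\Big(\frac34h_C(v)-h_C(u)\Big).$$
This gives $h_C(v)<4h_C(u)$. It follows that $d(u,v)<\frac34h_C(v)$, which proves the bound on the radius and also gives $h_{C'}(v)<\frac34h_C(v)$.

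The edge above $v$ can be active only when $t(v)\le h_C(v)\le4Kt(v)$. By the last inequality, this happens in $O(\log K)$ generations. In each of them, conditional on the past, the edge is deleted with probability at most $2\ell_v/h_C(v)$. Each therefore contributes at most $2\ell_v$ to $\mathrm E[s_v]$. □

With each piece $C$ of positive radius we associate a caterpillar with $R=2\rho(C)$. The spine of $C$ is placed isometrically on the line, starting at 0. Each child $C'$, with top vertex $u$, becomes a leg of length $h_C(u)$, whose foot is the spine vertex nearest to $u$.

For a nonnegative vector $x$ with $x(C)>0$, we define a random vertex $F_C(x)$. If $C$ is a single vertex, return it. Otherwise give the tip for $C'$ the mass $x(C')$, let spine vertices keep their masses, normalize, and apply Theorem 3.1. If the result is a spine vertex, return it. If it is the tip for $C'$, return $F_{C'}(x)$. Different pieces use independent roundings with the same $\eta\le1/8$.

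By Lemma 4.1, whenever the caterpillar rounding gives different results for two vectors, the final outputs are at most four times as far apart as those results.

The next lemma controls the effect of normalization. It plays the role of Lemma 4.4 of Kleinberg and Tardos [2002].

LEMMA 4.2. *Fix the decomposition. Suppose $x(C)>0$, and suppose that on $C$ the vector $y$ is obtained from $x$ by adding mass $\varepsilon$ at one vertex $v$. Then*
$$x(C)\,\mathrm E[d(F_C(x),F_C(y))]=O(\varepsilon\rho(C)).$$

PROOF. Denote the left side by $\Psi(C)$. The two normalized distributions on the caterpillar differ by moves of total mass at most $\varepsilon/x(C)$. By Theorem 3.1(i), outcomes with different caterpillar results contribute $O(\varepsilon\rho(C))$ to $\Psi(C)$.

Equal results lead to different outputs only if both are the tip of a child $C'$ containing $v$. This has probability at most $x(C')/((1-\eta)x(C))$. Hence
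$$\Psi(C)\le O(\varepsilon\rho(C))+\frac{\Psi(C')}{1-\eta},$$
where the last term is absent if there is no such child or if $x(C')=0$. Since $\rho(C')/(1-\eta)\le\frac67\rho(C)$, the resulting series is geometric. □

THEOREM 4.3. *For every tree on $k$ vertices and every $0<\delta\le1$, the family of all distributions has an $(\alpha,1+\delta)$-rounding, computable in randomized polynomial time, with*
$$\alpha=O\big(\log\log k\cdot(\log\log k+\log(1/\delta))\big).$$

PROOF. Take $\eta=\delta/(4(K+1))$ and $F=F_T$. Since $(1-\eta)^{-(K+1)}\le1+\delta$, the procedure returns $a$ with probability at most $(1+\delta)x_a$. For the same reason, it enters a piece $C$ with probability at most $2x(C)$.

Fix the decomposition, and let $y$ be obtained from $x$ by moving mass $\varepsilon$ across the edge above $v$. Let $C$ be the last piece containing this edge. The runs on $x$ and $y$ agree unless they enter $C$, and they enter it together. Within $C$, the normalized amount moved is $\varepsilon/x(C)$.

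Suppose the edge lies on the spine of $C$. Then $x$ and $y$ agree on every child, and Theorem 3.1(iii) gives
$$\mathrm E[d(F(x),F(y))]=O(\varepsilon\ell_v\gamma\log(1/\eta)).$$

Suppose instead that the edge is deleted while splitting $C$. Its ends correspond to caterpillar labels with a common foot, both within distance $s_v$ of it. By Theorem 3.1(ii), different caterpillar results contribute $O(\varepsilon\gamma s_v)$.

Equal results matter only for the at most two children $C'$ containing an end of the edge. Each of these has radius at most $3s_v$. Both runs enter $C'$ with probability at most $2\min(x(C'),y(C'))$, so Lemma 4.2 bounds its contribution by $O(\varepsilon s_v)$.

Averaging over the decomposition and using Lemma 4.1, we get
$$\mathrm E[d(F(x),F(y))]=O\big(\varepsilon\ell_v\gamma(\log K+\log(1/\eta))\big).$$
Summing over the single-edge moves of Section 2.1 proves the theorem. □

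We apply this to an optimal solution of (TLP), with $\delta=1/\log k$.

COROLLARY 4.4. *Tree labeling has a randomized polynomial-time algorithm with expected approximation ratio $O((\log\log k)^2)$. Its expected assignment cost is at most $1+1/\log k$ times that of the fractional solution.*

Probabilistic embeddings into arbitrary trees can now be used in place of embeddings into well-separated ones.

COROLLARY 4.5. *Suppose one can sample in polynomial time a tree metric $d'\ge d$ with $\mathrm E[d'(a,b)]\le\kappa\,d(a,b)$ for all labels $a,b$. Then metric labeling over $d$ has a randomized algorithm with expected ratio $O(\kappa(\log\log k)^2)$.*

PROOF. The expected cost under $d'$ of an optimal labeling for $d$ is at most $\kappa$ times the optimum. Apply Corollary 4.4 to $d'$. The resulting labeling costs no more under $d$. □

For example, $\kappa$ is constant for the shortest-path metrics of weighted outerplanar graphs [Gupta et al. 2004].

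## 5. *A Nearly Tight Example*

5.1. ALMOST EXACT MARGINALS. We first rule out roundings with $\beta$ very close to 1. The exchange of two points at a three-way junction is familiar from configuration spaces of graphs [Abrams and Ghrist 2002]. Li and Anantharam [2019] used a related cyclic argument for couplings on the circle. Our task is to make the costs of such exchanges add up over many scales.

Let $A_0$ be a single edge of length 1, rooted at one end. The tree $A_j$ consists of three *branches* with a common root. Each branch is an *upper* copy of $A_{j-1}$ with a *lower* copy of $A_{j-1}$ attached at every leaf. All leaves of $A_j$ have depth $2^j$, and there are $3^{2^j-1}$ of them. Thus $\log|A_j|=O(2^j)$.

A *plan of order $j$* describes how to move mass from the root of $A_j$ to its leaves. The plan of order 0 moves all the mass across the edge in one step. A plan of order $j\ge1$ consists of an ordered pair $(b,b')$ of distinct branches, together with an upper and a lower plan of order $j-1$ for each of the three branches.

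To execute this plan, send half of the mass down branch $b$, and then send the other half down branch $b'$. To send mass down a branch, execute its upper plan, and then execute its lower plan simultaneously in all of its lower copies. We count a simultaneous execution in many copies as a single *call*.

A call of order $j$ has $4^j$ steps. Start with unit mass at the root of $A_m$. Then a call of order $j$ handles mass $2^{j-m}$, and each step moves mass $2^{-m}$ a distance of 1. Let $\mathcal A_m$ be the finite family of all distributions that occur in executions of plans of order $m$.

LEMMA 5.1. *Every $(\alpha,1+2^{-m-1})$-rounding of $\mathcal A_m$ has $\alpha\ge(m-1)/96$.*

PROOF. Let $F$ be such a rounding. Independently of $F$, choose a uniformly random plan of order $m$ and a uniformly random step $(x,y)$ of its execution. We claim that, for $1\le j\le m-1$,
$$\Pr[d(F(x),F(y))\ge2^j]\ge2^{-m-j}/48.\tag{7}$$
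Any $t\ge0$ is at least $\sum_{j\ge1}2^{j-1}\mathbf 1(t\ge2^j)$. So (7) gives
$$\alpha2^{-m}\ge\mathrm E[d(F(x),F(y))]\ge(m-1)2^{-m}/96,$$
as required.

One quarter of all steps lie in the second half of a lower call of order $j$. Fix such a call, and condition on the entire plan except for the pair $(b,b')$ of this call. The six possible pairs are equally likely, and the mass outside the call is in the same position for all six.

Let $\langle b\rangle$ be the distribution in which half of the call's mass has gone down branch $b$ and the other half is still at its roots. Let $\langle b,b'\rangle$ be the distribution at the end of the call. The subplans belong to the branches, so $\langle b,b'\rangle=\langle b',b\rangle$. The second half of the call leads from $\langle b\rangle$ to $\langle b,b'\rangle$ in $4^j/2$ steps. The six possible second halves, alternately reversed, form a closed walk
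$$\langle1,2\rangle\to\langle2\rangle\to\langle2,3\rangle\to\langle3\rangle\to\langle3,1\rangle\to\langle1\rangle\to\langle1,2\rangle$$
of $3\cdot4^j$ steps.

Color red the half that starts in branch 1. During the walk it moves to branch 3, waits there, and finishes in branch 2. We check that, in each step, the red mass before the step is at distance at least $2^j$ from all the nonred mass after the step. There are three kinds of nonred mass.

—*The other half of the call.* One of the two halves is resting at the leaves of a branch, while the other is at the roots or in a different branch. Their distance is at least $2^j$.

—*Mass waiting at the roots of an enclosing call.* Since our call is a lower call, this mass is at least $2^j$ levels above its roots.

—*Mass already sent down the first branch of an enclosing call of order $i>j$.* The red mass is then in the second branch of that call, at distance at least $2^i$.

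The red mass is $2^{j-m-1}$. The bound on the marginals implies that $F(\langle1,2\rangle)$ lies in the initial red support with probability at least
$$1-(1+2^{-m-1})(1-2^{j-m-1})\ge2^{j-m-2}.$$
At the end of the walk the distribution, and hence the output, is the same as at the start. But that output is no longer red. Outputs almost surely lie in the support of their distributions, so in some step the output passes from red to nonred mass and moves at least $2^j$.

A uniformly random step of the walk therefore has such a jump with probability at least $2^{j-m-2}/(3\cdot4^j)=2^{-m-j}/12$. Multiplying by $1/4$ gives (7). □

5.2. ARBITRARY MARGINALS. A good approximation algorithm need not have almost exact marginals, so Lemma 5.1 does not yet give an integrality gap. We now make small excesses in the marginals multiply. Fix a large $m$, and put
$$\alpha=(m-1)/200,\qquad\zeta=2^{-m-1}.$$
By Lemma 5.1, $\mathcal A_m$ has no $(2\alpha,1+\zeta)$-rounding.

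LEMMA 5.2. *Let $\beta\ge1$, and suppose a finite family $\mathcal S'$ on a tree $T'$ has no $(\alpha,\beta)$-rounding. Then some finite family on a tree with $|A_m|\cdot|T'|$ vertices has no $(\alpha,(1+\zeta/2)\beta)$-rounding.*

PROOF. Identify each vertex $b$ of $A_m$ with the root of its own copy of $T'$, scaled by a small factor $\varepsilon>0$. Distinct copies are at distance at least 1. In this proof, the constants in $O(\varepsilon)$ may depend on everything except $\varepsilon$ and the rounding $F$ below.

Fix $x^0\in\mathcal S'$. For $\mu\in\mathcal A_m$, a vertex $b$, and $x\in\mathcal S'$, define a distribution $[\mu,b,x]$ as follows. The copy at each $b'$ receives total mass $\mu_{b'}$. This mass is distributed according to $x$ if $b'=b$, and according to $x^0$ otherwise. Write $[\mu]=[\mu,b,x^0]$. Suppose these distributions have an $(\alpha,(1+\zeta/2)\beta)$-rounding $F$.

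Contracting every copy to its root turns $\mu\mapsto F([\mu])$ into a rounding of $\mathcal A_m$. Since $\|[\mu]-[\nu]\|\le(1+O(\varepsilon))\|\mu-\nu\|$, this rounding satisfies the distance condition with $2\alpha$. It must therefore violate the marginal condition with $1+\zeta$. So for some $\mu$ and $b$, the event $\mathcal E$ that $F([\mu])$ lies in the copy at $b$ satisfies
$$\Pr[\mathcal E]>(1+\zeta)\mu_b .$$

Let $\mathcal E_x$ be the event that $F([\mu,b,x])$ lies in that copy. We have $\|[\mu,b,x]-[\mu,b,y]\|=\varepsilon\mu_b\|x-y\|$. By Markov's inequality,
$$\Pr[\text{exactly one of }\mathcal E_x,\mathcal E_y\text{ occurs}\mid\mathcal E]\le\alpha\varepsilon\|x-y\|.\tag{8}$$
Taking $y=x^0$ shows that $\mathcal E_x$ fails with conditional probability $O(\varepsilon)$.

We now define a rounding $F'$ of $\mathcal S'$. Sample $F$ conditioned on $\mathcal E$. If $\mathcal E_x$ occurs, let $F'(x)$ be $F([\mu,b,x])$, viewed as a vertex of $T'$. Otherwise use the choice for $x$ of a single independent selector. Then
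$$\Pr[F'(x)=a]\le\Big(\frac{1+\zeta/2}{1+\zeta}\,\beta+O(\varepsilon)\Big)x_a .$$

Measure distances in the unscaled tree $T'$. Outcomes in which both $\mathcal E_x$ and $\mathcal E_y$ occur contribute at most $\alpha\|x-y\|/(1+\zeta)$ to $\mathrm E[d(F'(x),F'(y))]$. Those in which exactly one occurs contribute $O(\varepsilon)\|x-y\|$, by (8). Those in which neither occurs also contribute $O(\varepsilon)\|x-y\|$, by (1) and the independence of the selector.

For small enough $\varepsilon$, then, $F'$ is an $(\alpha,\beta)$-rounding of $\mathcal S'$. This is a contradiction. □

THEOREM 5.3. *For every sufficiently large $k$, there is a tree on $k$ vertices on which (TLP) has integrality gap $\Omega(\log\log k)$.*

PROOF. The family $\mathcal A_m$ has no $(\alpha,1)$-rounding. Apply Lemma 5.2 a total of $N=\lceil(4/\zeta)\ln\alpha\rceil$ times. Since $(1+\zeta/2)^N\ge\alpha$, the resulting family has no $(\alpha,\alpha)$-rounding.

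Its tree has $k_m=|A_m|^{N+1}$ vertices, so $\log k_m=O(4^m\log m)$. Choose the largest $m$ with $k_m\le k$, and add leaves of mass zero to reach $k$ vertices. Then $\alpha=\Omega(\log\log k)$, and Lemma 2.1 supplies the instance. □

Manokaran et al. [2008] proved the following under the Unique Games Conjecture: if an instance over a fixed metric has earthmover integrality gap $\alpha$, then approximating metric labeling over that metric within any smaller constant is NP-hard. On a tree, the earthmover relaxation is (TLP).

COROLLARY 5.4. *Assume the Unique Games Conjecture. There is a constant $c_0>0$ such that, for every sufficiently large fixed $k$, tree labeling with $k$ labels is NP-hard to approximate within $c_0\log\log k$.*
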